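# The Optimal Sampling Threshold Is EXP-Hard to Compute in Nearly Symmetric Gossip Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a transmitter that pays to sample a source and to update $n$ gossiping receivers under the Version Age of Information (VAoI) metric. Hasan and Arafa proved that optimal sampling follows a threshold rule and that, with symmetric links, transmissions should go to an oldest receiver. We show that this structure cannot be completed into an efficiently computable optimal policy. Deciding whether to sample when every node is exactly one version behind is *EXP-hard*, so it provably has no polynomial-time algorithm. This holds for every age cap $V_{\max}\ge2$ and with no cap, even if the direct links are identical and the gossip links are reciprocal and equal up to a factor $1+2^{-n}$. The result concerns exact or exponentially accurate optimization, and the hard networks have a slow source, slow gossip and large costs written in binary. In contrast, for a fixed finite cap and exactly symmetric links, the optimal cost is computable in polynomial time. For $V_{\max}=1$, it can be approximated to exponential accuracy in polynomial space.

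## I. Introduction

Keeping a network informed about a changing source consumes sensing and communication resources. Version Age of Information (VAoI) measures the outcome by counting the source versions that a receiver has missed [2]. When receivers gossip, the transmitter can leave some of them stale in the hope that their neighbors will refresh them for free.

Hasan and Arafa [1] model this tradeoff as an average-cost Markov decision process (MDP) on a fully connected network. For arbitrary links, they prove that sampling is optimal once the transmitter's VAoI reaches a threshold $\tau(v_1,\ldots,v_n)$ that depends on the receiver VAoIs. For symmetric links, they prove that transmissions should serve an oldest receiver. They compute the policy by relative value iteration over exponentially many states, and propose using its structure to handle larger networks.

In this work, we prove a limit on what further structure can achieve. The single value $\tau(1,\ldots,1)$ cannot be computed in polynomial time, even exponentially close to the symmetric case. The difficulty comes from the choice among equally old receivers, which the serve-oldest rule leaves open.

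### A. Related Works

Threshold policies are known for two gossiping receivers [3], [4] and for a ring fed by an energy-harvesting sensor [5]. Like [1], these works establish structure and give no computational lower bound.

Deterministic finite-horizon age scheduling problems were shown to be NP-hard in [6], [7]. Those results exclude efficient algorithms only if $\mathrm P\ne\mathrm{NP}$. The closest unconditional results are the EXP-completeness of queueing network control, due to Papadimitriou and Tsitsiklis [8], and of probabilistic planning, due to Littman [9]. Their instances encode a computation in routing or transition rules. Here the topology and update rule are fixed, the receivers have equal weights, and three age values per node suffice.

Our reduction starts from the interactive proofs of Goldwasser, Kalai and Rothblum [10]. Driving a computation by a biased random walk goes back to Bennett [11]. Corollary 2 follows the approach of Allender et al. [12] to compact representations in factored MDPs.

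### B. Contributions

We address the following question:

> *Can the sampling threshold be computed efficiently, at least when the links are almost symmetric?*

- We prove that it cannot. For every cap $V_{\max}\in\{2,3,\ldots,\infty\}$, finding the optimal action at the state $(1,\ldots,1)$ is EXP-hard when the parameters are given in binary (Theorem 1).
- For each fixed finite cap $V_{\max}\ge2$, comparing the optimal cost with a given number is EXP-complete. Optimal policies also lack polynomial-size circuits in general, unless $\mathrm{PSPACE}=\mathrm{EXP}$ (Corollaries 1 and 2).
- We show where the hardness stops. For a fixed finite cap, the optimal cost is computable in polynomial time under exact symmetry, and approximable within $O(n^22^{-n})$ under near symmetry. For $V_{\max}=1$, polynomial space suffices for exponential accuracy (Propositions 1 and 2).

## II. System Model

We use the model of [1], write $V=V_{\max}$, and also allow $V=\infty$.

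### A. System State

The state is $s=(v_{tx},v_1,\ldots,v_n)$, where $0\le v_{tx}\le v_i\le V$ are the transmitter and receiver VAoIs. Let $s_0=(0,\ldots,0)$, $s_1=(1,\ldots,1)$ and $[n]=\{1,\ldots,n\}$.

### B. Actions and Transitions

In each slot, the transmitter observes $s$ and chooses an action $u$. The source then changes with probability $\alpha$, which raises every age by one, up to the cap. Finally, the action takes effect.

- *Transmit* ($u=i\in[n]$): with probability $p_i$, the age $v_i$ becomes $v_{tx}$. There is no gossip.
- *Idle* ($u=0$): each receiver $j$ calls a uniformly chosen $i\neq j$ and succeeds with probability $p_{v,ji}$. Calls are simultaneous, and receivers keep the freshest version available to them.
- *Sample* ($u=n+1$): $v_{tx}$ becomes zero, and the receivers gossip as under idling.

All random choices are independent, and $\alpha,p_i,p_{v,ji}\in(0,1)$. We call sampling and transmission *active* actions.

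### C. Costs

The cost $c(s,u)$ is the expected sum of the receiver ages in the next state $s'$, plus $C_{\rm tx}$ for a transmission or $C_s$ for a sample.

### D. Problem Formulation

Policies are stationary and deterministic. Let $\rho^\pi$ be the limit superior of the expected average cost of $\pi$ from $s_0$, and let $\rho^\star=\inf_\pi\rho^\pi$. For finite $V$, the optimal cost is independent of the initial state [1], and

$$\rho^\star+U(s)=\min_u\{c(s,u)+\mathbb E[U(s')\mid s,u]\}.\tag{1}$$

Every policy attaining these minima is optimal.

A network is specified by rational parameters of total binary length $N$, so $\alpha\ge2^{-N}$. A policy is *accurate* if $\rho^\pi\le\rho^\star+2^{-N}$. A network is *nearly symmetric* if, for some $p$ and $q$,

$$p_i=p,\qquad q\le p_{v,ji}=p_{v,ij}\le(1+2^{-n})q\quad\text{for all }i\ne j.$$

It is *symmetric* if all $p_{v,ji}$ equal $q$. The class EXP consists of the languages decidable in time $2^{\mathrm{poly}(|X|)}$ on input $X$.

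## III. Properties of the Markov Decision Process

We first record the cases in which the problem is easier. The proofs are in Appendix A.

**Lemma 1 (Bounded Span).** *For finite $V$, equation (1) has a componentwise nondecreasing solution with $\max U-\min U\le nV^2/\alpha$.*

**Proposition 1 (Symmetric Links).** *Fix a finite $V$. The optimal cost $\rho_{\rm sym}$ of a symmetric network is computable in polynomial time. A nearly symmetric network with the same $n,\alpha,p,q,C_s,C_{\rm tx}$ satisfies*

$$\rho_{\rm sym}-2n^2V^22^{-n}\le\rho^\star\le\rho_{\rm sym}.$$

**Proposition 2 (Binary Freshness).** *For $V=1$ and arbitrary links, $\rho^\star$ can be approximated within $2^{-b}$ in space polynomial in $N$ and $b$.*

## IV. Tie-Breaking Among Oldest Receivers

In the networks of Section V, a transmitter that samples every version should leave exactly $k$ receivers one version behind. Gossip occasionally refreshes some of them. The others must be served after the next source change, so the next set left behind must avoid them. We first study this choice of sets on its own.

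### A. The Selection Problem

Let $n\ge3k\ge9$, $0<\eta\le n^{-4}$ and $\mu_\ell=\eta\ell(n-\ell)$. For $S\subseteq[n]$ with $|S|\le k$, define a random subset $S^-$ as follows. Start from $S$. When the current set has size $\ell$, stop with probability $1/(1+\mu_\ell)$. Otherwise, delete a uniformly chosen element and repeat.

A controller chooses a $k$-set $S$, pays $R(S)$, observes $S^-$, and then chooses a new $k$-set disjoint from $S^-$. For a function $\phi$ on $k$-sets, write

$$\hat\phi(T)=\min\{\phi(S):|S|=k,\ S\cap T=\emptyset\}.$$

The optimal average cost $\gamma^\star$ is determined by

$$\gamma^\star+\phi(S)=R(S)+\mathbb E\,\hat\phi(S^-).\tag{2}$$

Since $\mathbb P(S^-=\emptyset)\ge\eta^k$, the right side is a contraction in the span seminorm with factor $1-\eta^k$. Hence (2) has a solution with

$$0\le\phi\le\eta^{-k}(\max R-\min R).\tag{3}$$

For a $k$-set $S$, let $\beta$ be the probability that exactly one specified element is deleted. Let $\beta_2$ be the probability of at least two deletions. Then

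$$\eta\le\beta=\frac{\eta(n-k)}{(1+\mu_k)(1+\mu_{k-1})}\le\eta n,\qquad\beta_2\le\eta^2n^4.\tag{4}$$

### B. Simulating a Computation

Fix a language $\mathcal L\in\mathrm{EXP}$ and an input $X$. We use the following result of [10]: every language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space. After a constant number of repetitions, the best prover is accepted with probability at least $2/3$ on members and at most $1/3$ on nonmembers.

**Lemma 2 (A Hard Game).** *In polynomial time, one can compute integers $d\ge1$ and $M\le2^d$, and circuits for maps $F:\mathcal Y\times\{0,1\}^2\to\mathcal Y$ and $\Lambda:\mathcal Y\to\{0,1\}$, where $\mathcal Y=\{0,1\}^d$, with the following property. There exist $\lambda\in[0,1]$ and $g:\mathcal Y\to[-1,1]$ satisfying*

$$g(y)+\lambda=\Lambda(y)+\frac12\sum_{b\in\{0,1\}}\min_{a\in\{0,1\}}g(F(y,b,a))\quad\text{for all }y,\tag{5}$$

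*where $\lambda\le1/(3M)$ if $X\in\mathcal L$, and $\lambda\ge2/(3M)$ otherwise.*

*Proof.* Pad inputs to exponential length so that the language lies in P, and apply the result above. A verifier configuration, including its input head position, has polynomially many bits. Insert dummy moves so that each step consists of a public coin $b$ followed by a prover bit $a$. Make every run last $M-1$ steps, where $M$ is a power of two. Treat malformed configurations as halted.

Let $y$ consist of a configuration and a counter $t\in\{0,\ldots,M-1\}$. If $t<M-1$, then $F$ performs one step and increments $t$. Otherwise it returns the initial value $y_0$. Set $\Lambda(y)=1$ exactly when $t=M-1$ and the configuration is not accepting.

Let $\chi(y)$ be the least probability, over provers, that the current run from $y$ is not accepted. Then $\lambda=\chi(y_0)/M$ and $g(y)=\chi(y)-(M-t)\lambda$ satisfy (5). ∎

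Disjointness is a symmetric relation, so a move between two sets can also be made backward. To keep the controller from undoing the computation, we stretch each step into $m=3(d+4)$ stages. Each stage has two forward moves and one backward move.

A *vertex* is a tuple $z=(x,b,a,j,e)$ with $x\in\mathcal Y$, bits $b,a,e$, and stage $j\in\{1,\ldots,m\}$. We call $e$ its *label* and require $e=b$ when $j=1$. Write $y=F(x,b,a)$ and $\Lambda(z)=\Lambda(y)\mathbf 1\{j=m\}$. Define binary strings of a common length by

$$\mathrm{in}(z)=\begin{cases}(x,0,0,1),&j=1,\\(x,b,a,j),&j>1,\end{cases}\qquad\mathrm{out}(z)=\begin{cases}(x,b,a,j+1),&j<m,\\(y,0,0,1),&j=m.\end{cases}$$

We call $z'$ a *successor* of $z$ if $\mathrm{out}(z)=\mathrm{in}(z')$. Let $\mathcal N_0(z)$ and $\mathcal N_1(z)$ be the successors of $z$ with labels 0 and 1. Let $\mathcal N_2(z)$ be its predecessors. Put

$$\psi(z)=2^{-j}(g(x)+\lambda)+(1-2^{-j})g(y)+\frac{\lambda j}{m}\in[-1,3],\tag{6}$$

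$$K(z)=\Lambda(z)+\sum_{i=0}^2\min_{z'\in\mathcal N_i(z)}\big(\psi(z')-\psi(z)\big),$$

where an empty minimum is taken to be 7.

**Lemma 3 (Backward Moves).** *Every vertex satisfies $K(z)\ge\lambda/m-3\cdot2^{-m}$. There is also a nonempty vertex set $\mathcal Z$ such that, for each $z\in\mathcal Z$, all three sets $\mathcal N_i(z)$ meet $\mathcal Z$, and $K(z)\le\lambda/m+3\cdot2^{-m}$ even with the minima restricted to $\mathcal Z$.*

*Proof.* Fix $x,b,a$, and let $\psi_j$ be expression (6) for any integer $j$. Then

$$2\psi_{j+1}+\psi_{j-1}-3\psi_j=\lambda/m.$$

Thus $K(z)=\lambda/m$ when $1<j<m$.

If $j=1$, every predecessor has $\psi$-value within $3\cdot2^{-m}$ of $g(x)+\lambda=\psi_0$. If there is no predecessor, the lower bound follows from $\psi_0-\psi_1\le7$.

If $j=m$, equation (5) gives

$$\Lambda(z)+\min_{\mathcal N_0(z)}\psi+\min_{\mathcal N_1(z)}\psi=2\big(g(y)+\lambda+\lambda/m\big),$$

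which is within $3\cdot2^{-m}$ of $2\psi_{m+1}$.

Finally, take a closed strongly connected component of the graph $x\to F(x,b,a)$, and let $\mathcal Z$ contain the vertices whose $x$ lies in it. Every such vertex has all its successors and at least one predecessor in $\mathcal Z$. The preceding estimates therefore give the upper bound. ∎

### C. Encoding by Sets of Receivers

**Lemma 4 (Encoding).** *There are $n\ge3k\ge9$ and distinct $k$-sets $H(z),L(z)\subseteq[n]$, indexed by the vertices, with the following properties.*

1. *$H(z)\cap L(z)=\emptyset$, and $|H(z)\cap L(z')|\ge2$ for $z'\ne z$.*
2. *Each $H(z)$ has three distinct elements $t_0(z),t_1(z),t_2(z)$ such that $H(z)\cap H(z')=\{t_i(z)\}$ for $z'\in\mathcal N_i(z)$. For all other $z'$, the intersection has at least two elements.*
3. *For each rational $\beta\ge0$, some quadratic polynomial $R$ in the indicator vector of $S$ satisfies*
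$$R(H(z))=-7+\beta\Lambda(z),\qquad R(L(z))=7,\qquad R(S)\ge19\ \text{ for all other }S.$$

*The numbers $n,k$ and the coefficients of $R$ are computable in polynomial time.*

*Proof.* See Appendix B. ∎

Without deletions, the controller alternates between $H(z)$ and $L(z)$ and so remembers $z$. A deletion of $t_i(z)$ lets it skip the expensive set $L(z)$ by moving to a neighboring vertex. Gossip thereby supplies the verifier's coins.

**Proposition 3 (Hardness of Selection).** *From $X$, one can compute in polynomial time a selection problem with quadratic cost $R$, and a rational $\gamma_0\in[-1,0]$, such that $\gamma^\star\le\gamma_0-\eta^2$ if $X\in\mathcal L$, and $\gamma^\star\ge\gamma_0+\eta^2$ otherwise.*

*Proof.* Use Lemma 4 with $\eta=2^{-m}n^{-4}$ and with $\beta$ from (4). Define two numbers in $[-1,0]$ by

$$\gamma_1=\frac{\beta(\lambda/m-21)}{2-3\beta},\qquad\gamma_0=\frac{\beta(1/(2Mm)-21)}{2-3\beta}.$$

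Set $\phi_1(H(z))=\psi(z)$ and $\phi_1(L(z))=\psi(z)+7-\gamma_1$, and set $\phi_1=12$ on all other $k$-sets. These values lie in $[-1,3]$, $[6,11]$ and $\{12\}$, respectively. Hence

$$\mathbb E\,\hat\phi_1(S^-)\ge\hat\phi_1(S)+\beta\sum_{i\in S}\big(\hat\phi_1(S\setminus\{i\})-\hat\phi_1(S)\big)-13\beta_2.$$

We bound $E(S)=R(S)+\mathbb E\,\hat\phi_1(S^-)-\phi_1(S)$ in three cases.

If $S=L(z)$, then $H(z)$ is the only $H$-set available after at most one deletion. Thus $E(S)\ge\gamma_1-13\beta_2$.

If $S=H(z)$, the best set available after at most one deletion is $L(z)$, except that deleting $t_i(z)$ makes $H(z')$ available for $z'\in\mathcal N_i(z)$. By Lemma 3,

$$E(S)\ge-\gamma_1+\beta\big(K(z)-21+3\gamma_1\big)-13\beta_2\ge\gamma_1-3\beta2^{-m}-13\beta_2.$$

The first inequality also covers an empty $\mathcal N_2(z)$, because $\gamma_1\le0$.

For every other set, $E(S)\ge19-1-12>\gamma_1$.

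Evaluating (2) at a minimizer of $\phi-\phi_1$ gives $\gamma^\star\ge\min_SE(S)$. Since $\beta_2\le\beta2^{-m}$, we obtain $\gamma^\star\ge\gamma_1-16\beta2^{-m}$.

For the reverse bound, start at some $H(z)$ with $z\in\mathcal Z$. From $L(z)$, always choose $H(z)$. From $H(z)$, if exactly $t_i(z)$ is deleted, choose $H(z')$ with $z'$ minimizing $\psi$ over $\mathcal N_i(z)\cap\mathcal Z$. Otherwise choose $L(z)$. By Lemma 3, the cost plus the expected change of $\phi_1$ is always at most $\gamma_1+3\beta2^{-m}$. Averaging over time bounds $\gamma^\star$ by the same number.

Since $2^m\ge384Mm$, we conclude that $|\gamma^\star-\gamma_1|\le\beta/(24Mm)$. By Lemma 2, $\gamma_1$ lies at least $\beta/(12Mm)$ below $\gamma_0$ if $X\in\mathcal L$, and at least that far above it otherwise. Finally, $\beta/(24Mm)\ge\eta^2$. ∎

## V. Construction of the Gossip Network

We now realize this selection problem as a perturbation of a symmetric network.

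### A. Costs and Links

Let $\kappa=1-\eta(n-2k)$. This will be the normalized price of a successful transmission. Define $h(0)=0$ and $\Delta_\ell=h(\ell)-h(\ell-1)$ through

$$h(\ell)=\ell-\mu_\ell\Delta_\ell\quad(1\le\ell\le k),\qquad\Delta_\ell=\kappa\quad(k<\ell\le n).\tag{7}$$

The next lemma shows that this price favors leaving exactly $k$ receivers stale.

**Lemma 5 (Marginal Values).**

1. *For $1\le\ell\le n$, we have $1-\eta n^2/4\le\Delta_\ell\le\kappa$. For $\ell\le k$, we have $\Delta_\ell\le\kappa-\eta/2$.*
2. *$\kappa(n-\ell)+h(\ell)\ge h(n)$, with equality for $\ell\ge k$.*
3. *$\ell-h(\ell)-\mu_\ell\Delta_\ell\ge\eta/2$ for $\ell>k$.*

*Proof.* For $\ell\le k$, equation (7) gives $(1+\mu_\ell)\Delta_\ell=1+\mu_{\ell-1}\Delta_{\ell-1}$, where we put $\Delta_0=0$. Since $\mu_\ell$ increases in this range, induction gives $1-\mu_\ell\le\Delta_\ell\le1$. Also $\mu_\ell\le\eta n^2/4$, so $\mu_\ell^2\le\eta/2$. Therefore

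$$\Delta_\ell\le1+\mu_{\ell-1}-\mu_\ell+\mu_\ell^2=1-\eta(n-2\ell+1)+\mu_\ell^2\le\kappa-\eta/2.$$

This proves part 1, which implies part 2. For $\ell>k$,

$$\ell-h(\ell)-\mu_\ell\kappa\ge(1-\kappa)(\ell-k)+\mu_k-\mu_k^2-\mu_\ell=\eta(\ell-k)^2-\mu_k^2\ge\eta/2.\qquad∎$$

For weights $w_{ij}=w_{ji}$, which may be negative, define

$$W(T)=-\Delta_{|T|}\sum_{i\in T,\ j\notin T}w_{ij}.$$

**Lemma 6 (Link Weights).** *One can compute rational weights in polynomial time such that $\mathbb E\,W(S^-)=R(S)$ for every $k$-set $S$.*

*Proof.* For distinct $i,j\in S$, let

$$A=\mathbb E\big[\Delta_{|S^-|}\mathbf 1\{i\in S^-\}\big],\qquad B=\mathbb E\big[\Delta_{|S^-|}\mathbf 1\{|S^-\cap\{i,j\}|=1\}\big].$$

These numbers do not depend on $S,i,j$. They are computable in polynomial time from the distribution of $|S^-|$, and satisfy $2A>B\ge0$. If $x$ is the indicator vector of $S$, then

$$\mathbb E\,W(S^-)=\sum_{i<j}w_{ij}\big[(2A-B)x_ix_j-A(x_i+x_j)\big].$$

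First choose $w$ to match the coefficients of $x_ix_j$ in $R$. The remaining discrepancy is a linear form on $k$-sets, because $x_i^2=x_i$ and $\sum_ix_i=k$. Adding $\zeta_i+\zeta_j$ to each $w_{ij}$ changes the expectation by

$$-\sum_{i\in S}\Big[\big(A(n-2k)+B(k-1)\big)\zeta_i+A\sum_{j=1}^n\zeta_j\Big].$$

The bracket defines a positive definite linear map of $\zeta$. Solving one linear system therefore removes the discrepancy. ∎

For a small $\varepsilon>0$, put $\sigma=n+\kappa n-2h(n)-2\varepsilon\gamma_0$. Lemma 5 gives $\eta/2\le\sigma\le1/4$. Fix any rational $p\in(0,1)$, and define the network by

$$\alpha=\varepsilon^2,\qquad p_i=p,\qquad p_{v,ji}=(n-1)\alpha(\eta+\varepsilon w_{ij}),\qquad C_{\rm tx}=\frac{p\kappa}{\alpha},\qquad C_s=\frac{\sigma}{\alpha}.\tag{8}$$

**Convention.** From here through the proof of Theorem 1, constants in $O(\cdot)$ are bounded by $2^{\mathrm{poly}(|X|)}$, independently of $\varepsilon$, $V$ and the policy. In particular, $n$, $\eta^{-k}$, $p^{-n}$, the weights $w$ and, by (3), the function $\phi$ are all $O(1)$. We take $\varepsilon=2^{-Q(|X|)}$ for a sufficiently large fixed polynomial $Q$. Then (8) is a valid nearly symmetric network, computable in polynomial time.

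### B. An Approximate Relative Value Function

Extend the solution $\phi$ of (2) to all subsets of $[n]$ by

$$f(T)=\begin{cases}\mathbb E[W(T^-)+\hat\phi(T^-)]-\gamma^\star,&|T|\le k,\\ \min\{\phi(S):S\subseteq T,\ |S|=k\},&|T|\ge k.\end{cases}$$

The definitions agree at $|T|=k$ by Lemma 6. For $\ell=|T|\le k$, we have $\hat\phi(T)=f(T^c)$. Conditioning on the first step of the deletion process gives

$$\gamma^\star=W(T)+f(T^c)-f(T)+\eta(n-\ell)\sum_{i\in T}\big(f(T\setminus\{i\})-f(T)\big).\tag{9}$$

For a network state $s$, let $T=\{i:v_i=1\}$ and $D=\{i:v_i\ge2\}$. Call $s$ *resting* if $v_{tx}=0$, $D=\emptyset$ and $|T|\le k$. Let $c_2\le c$ be the cost computed with ages capped at 2, and define

$$\Phi(s)=\sigma\mathbf 1\{v_{tx}>0\}+\kappa|D|+h(|T|)+\varepsilon f(T),$$

$$\Psi(s,u)=c_2(s,u)+\alpha^{-1}\big(\mathbb E[\Phi(s')\mid s,u]-\Phi(s)\big).$$

Since $\Phi$ is bounded, $\Psi$ and $c_2$ have the same long-run average under any policy. Finally, set

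$$\rho_1=\sigma+h(n)+\varepsilon\gamma^\star,\qquad\rho_2=\frac{n+\kappa n+\sigma}{2}.$$

These will approximate the costs of sampling every version and every second version. Our choice of $\sigma$ gives

$$\rho_1-\rho_2=\varepsilon(\gamma^\star-\gamma_0).\tag{10}$$

**Proposition 4 (Action Values).** *For every $V\in\{2,3,\ldots,\infty\}$:*

1. *$\Psi(s,0)=\rho_1+O(\alpha)$ at resting states.*
2. *$\Psi(s_1,0)=2\rho_2-\rho_1+O(\alpha)$.*
3. *$\Psi(s,0)\ge\rho_1+\eta/4$ at all other states.*
4. *Every active action has $\Psi(s,u)\ge-O(1)$. Moreover, $\Psi(s,u)=O(1)$ for sampling when $v_{tx}>0$. When $v_{tx}=0$, the same holds for serving a member of $D$, or a member of $T$ outside a $\phi$-minimizing $k$-subset of $T$.*

*Proof.* In an idle slot, the source changes with probability $\alpha$, and $j$ successfully calls $i$ with probability $\alpha(\eta+\varepsilon w_{ij})$. Two or more such events occur with probability $O(\alpha^2)$. Let $s^+$ and $s^{ji}$ be the states produced by these single events. Then

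$$\Psi(s,0)=|T|+2|D|+\Phi(s^+)-\Phi(s)+\sum_{j\ne i}(\eta+\varepsilon w_{ij})\big(\Phi(s^{ji})-\Phi(s)\big)+O(\alpha).\tag{11}$$

Write $\ell=|T|$. At a resting state, Lemma 5 gives $\Phi(s^+)=\sigma+h(n)+\varepsilon f(T^c)$. The sum in (11) equals

$$-\mu_\ell\Delta_\ell+\varepsilon W(T)+\varepsilon\eta(n-\ell)\sum_{i\in T}\big(f(T\setminus\{i\})-f(T)\big)+O(\varepsilon^2).$$

Equations (7) and (9) now give part 1.

At $s_1$, gossip has no effect, and (9) with $T=\emptyset$ gives $f([n])-f(\emptyset)=\gamma^\star$. Thus (11) equals $n+\kappa n-h(n)-\varepsilon\gamma^\star+O(\alpha)$, which is part 2.

At every state, Lemma 5 gives $\Phi(s^+)\ge\sigma+h(n)-O(\varepsilon)$. A state other than $s_1$ that is not resting falls into one of two cases. If $v_{tx}=0$, $D=\emptyset$ and $\ell>k$, then

$$\Psi(s,0)\ge\rho_1+\ell-h(\ell)-\mu_\ell\Delta_\ell-O(\varepsilon)\ge\rho_1+\eta/4.$$

Otherwise $D\ne\emptyset$. Here $\Phi(s)\le\sigma+|D|+|T|+O(\varepsilon)$, and a single call lowers $\Phi$ by at most $1+O(\varepsilon)$. Hence

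$$\Psi(s,0)\ge\rho_1+1-\sigma-\eta n^2-O(\varepsilon)\ge\rho_1+\eta/4.$$

This proves part 3.

In an active slot, source changes and gossip have probability $O(\alpha)$, so they contribute $O(1)$ to $\Psi$. Apart from these events, sampling lowers $\Phi$ by $\sigma\mathbf 1\{v_{tx}>0\}$, and a successful transmission to $i$ lowers it as follows.

| Case | Decrease of $\Phi$ |
|---|---|
| $v_{tx}=0$, $i\in D$ | $\kappa$ |
| $v_{tx}=0$, $i\in T$, $\ell>k$ | $\kappa+\varepsilon(f(T)-f(T\setminus\{i\}))\le\kappa$ |
| $v_{tx}=0$, $i\in T$, $\ell\le k$ | $\Delta_\ell+O(\varepsilon)<\kappa$ |
| $v_{tx}=1$, $i\in D$ | $\kappa-\Delta_{\ell+1}+O(\varepsilon)<\kappa$ |
| all other cases | $0$ |

The second row equals $\kappa$ when $i$ lies outside a minimizing $k$-subset. Comparing these decreases with the costs in (8) proves part 4. ∎

## VI. Hardness of the Sampling Threshold

**Theorem 1 (Sampling Hardness).** *Fix $\mathcal L\in\mathrm{EXP}$ and a rational $p\in(0,1)$. From an input $X$, one can compute in polynomial time a nearly symmetric network with direct-link reliability $p$, and a rational $r$, such that the following holds for every $V\in\{2,3,\ldots,\infty\}$.*

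- *If $X\in\mathcal L$, then $\rho^\star\le r-3\alpha$ and every accurate policy samples at $s_1$.*
- *If $X\notin\mathcal L$, then $\rho^\star\ge r+3\alpha$ and every accurate policy idles at $s_1$.*

*Proof.* Use the network (8) and $r=\rho_2-\varepsilon\eta^2/2$.

*Upper bound.* Consider two policies. The *eager* policy idles exactly at resting states. The *lazy* policy idles exactly at $s_0$ and $s_1$. Elsewhere, both sample if $v_{tx}>0$ and otherwise serve an oldest receiver. When $D=\emptyset$, the eager policy picks this receiver outside a $\phi$-minimizing $k$-subset of $T$.

Under either policy, a maximal run of active slots starts only after a source change, with all ages at most 2. From any state, the run ends within $n+1$ slots with probability at least $p^n/2$. Its length $l$ therefore satisfies $\mathbb E\,l^2=O(1)$. During the run, the sum of $c-c_2$ is at most $nl^2$, and in idle slots $c=c_2$. Thus both the fraction of active slots and the average of $c-c_2$ are $O(\alpha)$.

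By Proposition 4, the eager policy costs $\rho_1+O(\alpha)$.

For the lazy policy, replace $\Phi$ by the function that equals $\rho_2$ at $s_1$ and equals $\sigma\mathbf 1\{v_{tx}>0\}+\kappa|T\cup D|$ elsewhere. The resulting $\Psi$ is $\rho_2+O(\alpha)$ in both idle states and $O(1)$ in this policy's active slots. Its cost is therefore $\rho_2+O(\alpha)$. Hence

$$\rho^\star\le\min\{\rho_1,\rho_2\}+O(\alpha).\tag{12}$$

*Lower bound.* Let $\pi$ be accurate. Since $2^{-N}\le\alpha$, its cost also satisfies the bound (12). Capping all ages at 2 turns the state process into a controlled Markov chain with the transition law for $V=2$. Let $\omega$ be a limit point of its expected empirical state–action frequencies. Then $\omega$ satisfies flow balance, and $\rho^\pi$ is at least the $\omega$-average of $\Psi$.

Each active slot costs at least $\min\{\sigma,p\kappa\}/\alpha$, so active slots have frequency $O(\alpha)$. Let $\theta_1$ be the frequency of idling at $s_1$, and $\theta_2$ the frequency of idling at all other states that are not resting. Proposition 4 gives

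$$\rho^\pi\ge\rho_1+2(\rho_2-\rho_1)\theta_1+\frac\eta4\theta_2-O(\alpha).\tag{13}$$

The set $\{v_{tx}=1\}$ is entered only from $\{v_{tx}=0\}$, with probability at most $\alpha$ per slot. It is left with probability at least $\alpha$ per slot. Flow balance gives $\omega(v_{tx}=1)\le\omega(v_{tx}=0)$, so $\theta_1\le1/2$.

*The case $X\notin\mathcal L$.* By Proposition 3 and (10), $\rho_1\ge\rho_2+\varepsilon\eta^2$. Since $\theta_1\le1/2$, inequality (13) gives $\rho^\star\ge\rho_2-O(\alpha)\ge r+3\alpha$. If $\pi$ did not idle at $s_1$, then $\theta_1=0$ and $\rho^\pi\ge\rho_1-O(\alpha)$. This contradicts (12), because $\alpha=\varepsilon^2$.

*The case $X\in\mathcal L$.* Now $\rho_1\le\rho_2-\varepsilon\eta^2$, so (12) gives $\rho^\star\le r-3\alpha$. Comparing (12) and (13) gives $\theta_1+\theta_2=O(\varepsilon)$.

Let $\omega_\ell$ be the frequency of the set of resting states with $|T|\le\ell$. Then $\omega_k\ge1/2$. This set can be left only through a source change. For $\ell<k$, idling at a resting state with $|T|=\ell+1$ enters it with probability at least $\alpha\eta$. Flow balance gives

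$$\omega_\ell\ge\eta\big(\omega_{\ell+1}-\omega_\ell-O(\alpha)\big).$$

Iterating, the state $s_0$ has frequency $\omega_0\ge\frac12(\eta/2)^k-O(\alpha)$.

Suppose that $\pi$ does not sample at $s_1$. Then $s_1$ is left only through a source change, while idling at $s_0$ leads to $s_1$ with probability $\alpha$. Flow balance gives

$$\theta_1\ge\omega_0-O(\alpha)\ge\tfrac12(\eta/2)^k-O(\alpha).$$

This contradicts $\theta_1=O(\varepsilon)$. Hence $\pi$ samples at $s_1$. ∎

**Remark 1.** For finite $V\ge2$, every policy attaining the minima in (1) is accurate. The minimizer at $s_1$ is therefore unique in these networks, and $\tau(1,\ldots,1)\le1$ exactly when $X\in\mathcal L$. Both policies in the proof sample by a threshold and serve only oldest receivers. The hard question is whether the best tie-breaking saves enough to justify sampling every version.

**Corollary 1 (Unconditional Lower Bound).** *For each fixed finite $V\ge2$, deciding whether $\rho^\star\le r$ in a nearly symmetric network is EXP-complete. Moreover, there is a constant $a>0$ such that, for every $V\in\{2,3,\ldots,\infty\}$, no deterministic algorithm running in time $O(2^{N^a})$ returns the action of an accurate policy at $s_1$ for all nearly symmetric networks.*

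*Proof.* For finite $V$, the MDP can be written out in exponential time and solved by linear programming [13]. Hardness follows from Theorem 1.

By the time hierarchy theorem, some $\mathcal L\in\mathrm{EXP}$ cannot be decided in time $O(2^{|X|})$. Its reduction has $N\le|X|^b$ for some constant $b$ and all long inputs. An algorithm with $a=1/b$ would decide $\mathcal L$ within that time. ∎

**Corollary 2 (No Compact Optimal Policies).** *Fix a finite $V\ge2$. If every nearly symmetric network has an accurate policy computed by a Boolean circuit of size polynomial in $N$, then $\mathrm{PSPACE}=\mathrm{EXP}$.*

*Proof.* Apply Theorem 1, and let $t$ be the least power of two above $nV^2/\alpha^2$. If $X\notin\mathcal L$, then (1) and Lemma 1 show that every policy, from every state, has expected $t$-slot average cost at least $r+2\alpha$.

If $X\in\mathcal L$, an accurate policy has $t$-slot average cost at most $r-2\alpha$ from some state. This follows by averaging over its Cesàro limit distribution from $s_0$.

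We can enumerate all circuits of the given size and all initial states in polynomial space. Their $t$-slot costs can also be approximated in polynomial space, by recursively doubling the horizon and retaining polynomially many bits. This decides $\mathcal L$. ∎

## VII. Conclusion

The sampling threshold of [1] exists for arbitrary links, but it cannot be computed in polynomial time in general. For a fixed finite cap of at least 2, a relative perturbation of at most $2^{-n}$ in the gossip links takes the optimal cost problem from polynomial time to EXP-completeness. Theorem 1 cannot extend to a cap of 1 unless $\mathrm{PSPACE}=\mathrm{EXP}$.

The construction uses exponentially small source and gossip probabilities, and distinguishes exponentially close costs. It leaves room for good approximations, as Proposition 1 illustrates. It also leaves open the exact complexity when gossip is more reliable than direct transmission, which is the regime of [1, Theorem 2].

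## References

[1] I. Hasan and A. Arafa, "Optimal sampling and transmission policy for information freshness in gossip networks," arXiv:2611.10952, 2026.

[2] R. D. Yates, "The age of gossip in networks," in *Proc. IEEE ISIT*, 2021.

[3] I. Hasan and A. Arafa, "Transmit or idle: Efficient AoI optimal transmission policy for gossiping receivers," arXiv:2602.12264, 2026.

[4] I. Hasan and A. Arafa, "Semantic freshness optimal sampling and transmission for gossiping receivers," arXiv:2608.31140, 2026.

[5] E. Delfani and N. Pappas, "Version age-optimal cached status updates in a gossiping network with energy harvesting sensor," *IEEE Trans. Commun.*, vol. 73, no. 4, 2025.

[6] Q. He, D. Yuan, and A. Ephremides, "Optimal link scheduling for age minimization in wireless systems," *IEEE Trans. Inf. Theory*, vol. 64, no. 7, 2018.

[7] T.-W. Kuo, "Minimum age TDMA scheduling," arXiv:1905.10809, 2019.

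[8] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, no. 2, 1999.

[9] M. L. Littman, "Probabilistic propositional planning: Representations and complexity," in *Proc. AAAI*, 1997.

[10] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," *J. ACM*, vol. 62, no. 4, 2015.

[11] C. H. Bennett, "The thermodynamics of computation—a review," *Int. J. Theor. Phys.*, vol. 21, 1982.

[12] E. Allender, S. Arora, M. Kearns, C. Moore, and A. Russell, "A note on the representational incompatibility of function approximation and factored dynamics," in *Proc. NIPS*, 2002.

[13] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

## Appendix A: Proofs for Section III

*Proof of Lemma 1.* Run two copies of the network with the same actions and random outcomes. Their componentwise order is preserved [1, Lemma 1]. After $V$ source changes, every initially held version has reached the cap, and the states coincide. This takes $V/\alpha$ slots on average, during which the costs differ by at most $nV$ per slot.

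Either copy can imitate an optimal policy for the other. The optimal discounted costs are therefore nondecreasing and have span at most $nV^2/\alpha$. Subtract their values at $s_0$ and let the discount factor tend to one along a convergent subsequence. The limit solves (1). ∎

*Proof of Proposition 1.* Under symmetry, the MDP reduces to one whose state is $v_{tx}$ together with the number of receivers of each age (cf. [1, Proposition 4]). For fixed $V$, it has polynomially many states.

To compute gossip transitions, process the senders one at a time. Track the number of receivers with each pair of ages (before gossip, so far). A sender hits each receiver whose age it would lower with probability $q/(n-1)$, so these counts evolve as a Markov chain of polynomial size. Linear programming [13] then gives $\rho_{\rm sym}$.

For the comparison, take $U$ from Lemma 1 for the symmetric network, and put $U^+(s)=U(s)+\sum_iv_i$. This function is nondecreasing and has span at most $2nV^2/\alpha$. Improving the gossip links cannot increase $\mathbb E\,U^+(s')$, so (1) gives $\rho^\star\le\rho_{\rm sym}$.

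Let $\tilde s$ be the state after the source step, and let $Y=U^+(\tilde s)-U^+(s')\ge0$. Describe a gossip outcome by recording, for each sender, either its successful target or a failure. Each outcome is at most $(1+2^{-n})^n$ times as likely as under symmetry. Hence $\mathbb EY-\mathbb E_{\rm sym}Y\le n2^{-n}\mathbb EY$, and

$$c(s,u)+\mathbb E\,U(s')-U(s)\ge\rho_{\rm sym}-n2^{-n}\mathbb EY.$$

The long-run average of $Y$ equals that of $U^+(\tilde s)-U^+(s)$. This difference vanishes unless the source changes, so its average is at most $2nV^2$. Averaging the last inequality completes the proof. ∎

*Proof of Proposition 2.* Let $s_*=(0,1,\ldots,1)$. With $V=1$, a source change leads to $s_*$ in a sampling slot and to $s_1$ otherwise. Sampling at $s_1$ leads to $s_*$ at cost $n+C_s$. Without sampling, the network remains at $s_1$, where idling costs $n$ per slot. Thus $\rho^\star=\min\{n,\rho'\}$, where $\rho'$ is the least cost among policies that sample at $s_1$.

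For those policies, the returns to $s_*$ following source changes are renewals. The least expected sum of $c-r$ until the next renewal satisfies, for states with $v_{tx}=0$,

$$Y_r(s)=\min_u\Big\{c(s,u)-r+\alpha(n+C_s-r)\mathbf 1\{u\ne n+1\}+(1-\alpha)\mathbb E[Y_r(s')\mid s,u,\text{no source change}]\Big\}.$$

As a function of $r$, $Y_r(s_*)$ has slope at most $-1$ and vanishes at $\rho'$. Without a source change, ages can only decrease. After solving for the self-loop under each action, the recursion has depth at most $n+1$, and its weights on other states sum to at most one. Depth-first evaluation with polynomially many bits, combined with bisection on $r\in[0,n]$, uses polynomial space. ∎

## Appendix B: Proof of Lemma 4

*Intersections.* A *register* $I$ for strings of length $l$ is a copy of $[l]\times\{0,1\}$. For a string $w$, let $I[w]=\{(i,w_i):i\in[l]\}$. The size of $I[w]\cap(I\setminus I[w'])$ is the Hamming distance between $w$ and $w'$.

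For each $\nu\in\mathbb Z_3$, take two elements $t_{\nu,0},t_{\nu,1}$ and two registers $I_\nu,J_\nu$, all disjoint. Call these the *base elements*. Let $\langle z\rangle$ consist of $00$ followed by two copies of a fixed-length binary code of $z$. If $z$ has label $e$ and stage $j\equiv\nu\pmod3$, put

$$H^\circ(z)=\{t_{\nu,e},t_{\nu+1,0},t_{\nu+1,1}\}\cup I_\nu[\mathrm{in}(z)]\cup\big(I_{\nu+1}\setminus I_{\nu+1}[\mathrm{out}(z)]\big)\cup J_\nu[\langle z\rangle],$$

$$L^\circ(z)=(J_0\cup J_1\cup J_2)\setminus J_\nu[\langle z\rangle].$$

If $z$ and $z'$ have the same residue, then $|H^\circ(z)\cap L^\circ(z')|$ is the Hamming distance between $\langle z\rangle$ and $\langle z'\rangle$. This is zero for $z=z'$ and at least two otherwise. For different residues, the intersection is all of $J_\nu[\langle z\rangle]$. This proves property 1 for these sets.

Two $H^\circ$-sets with the same residue share the two elements encoding the prefix $00$. If $z'$ has residue $\nu+1$ and label $e'$, then $H^\circ(z)\cap H^\circ(z')$ consists of $t_{\nu+1,e'}$ and one element for each disagreement between $\mathrm{out}(z)$ and $\mathrm{in}(z')$. The case of residue $\nu-1$ follows by exchanging $z$ and $z'$. Since $3$ divides $m$, every successor has residue $\nu+1$. Property 2 therefore holds with

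$$t_0(z)=t_{\nu+1,0},\qquad t_1(z)=t_{\nu+1,1},\qquad t_2(z)=t_{\nu,e}.$$

*The quadratic cost.* The sets form four families: the $H^\circ$-sets of each residue, and the $L^\circ$-sets. Index them by $\nu\in\{0,1,2,L\}$. Within a family, all sets have the same size. Membership is decided by a circuit of AND and NOT gates that can be built in polynomial time. In the first three circuits, include a gate that computes $\Lambda(z)$.

For each family, introduce private $0/1$ variables. These are a switch $o_\nu$, a variable for each circuit input and gate, and a slack variable for each AND gate. Give every such variable $\xi$ other than the switch a private partner $\bar\xi$. Impose the following linear equations:

- $\xi+\bar\xi=o_\nu$ for every pair of partners.
- $\xi+\xi'=o_\nu$ for a NOT gate with input $\xi$ and output $\xi'$.
- $\xi_1+\xi_2=2\xi'+\xi''$ for an AND gate with inputs $\xi_1,\xi_2$, output $\xi'$ and slack $\xi''$.
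- The output of circuit $\nu$ equals $o_\nu$, and the four switches sum to one.
- The indicator of each base element equals the sum of its four input variables.

In any solution, exactly one switch is on, and the private variables of the other families vanish. The chosen base elements form a member of the selected family and determine its private variables. Conversely, every member extends to exactly one solution. The partners make the number of ones constant within each family.

Add private variables constrained to equal their switch until all solutions have the same number $k$ of ones. Then add variables constrained to be zero until the total number $n$ of variables, including the base indicators, is at least $3k$. Let $H(z)$ and $L(z)$ be the supports of the solutions extending $H^\circ(z)$ and $L^\circ(z)$. The added elements enlarge intersections only within a family, so properties 1 and 2 persist.

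Finally, let $P$ be the sum of the squared residuals of all the equations, and let $\Lambda'$ be the sum of the three gate variables for $\Lambda$. Set

$$R=40P+7(o_L-o_0-o_1-o_2)+\beta\Lambda'.$$

This takes the required values on solutions. On every other set, $P\ge1$ and $R\ge40-21=19$. ∎
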